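# Bisecting Sparse Graphs: Odd Cuts, Spare Capacity, and Exponential Gaps for Compact Extended Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how strong a formulation can be for partitioning a graph with $n$ vertices into $t$ clusters of at most $r$ vertices each. We allow every linear or semidefinite extended formulation whose constraints do not depend on the edge costs. For bisection, we construct graphs of maximum degree three on which the product of the size and the integrality gap of any such formulation is $2^{\Omega(n)}$. Every compact formulation therefore has an exponential gap on these graphs, although the problem admits a polynomial-time $O(\log n)$-approximation. We also determine how much spare capacity removes the obstruction. For each fixed $t\ge2$, formulations of polynomial size and polynomial gap exist for all graphs if and only if $tr-n=\Omega(n/\log n)$.

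**Keywords:** graph partitioning, minimum bisection, extended formulations, semidefinite programming, integrality gap.

## 1 Introduction and Motivation

Given a graph $G=(V,E)$ with nonnegative edge costs, the graph partitioning problem asks for a division of $V$ into clusters of limited size that minimizes the cost of the edges between clusters. In many applications, such as load balancing and circuit layout, the number of clusters is also prescribed. The basic case is *minimum bisection*, which requires two clusters of equal size.

Exact methods for these problems rely on lower bounds from convex relaxations. Papazaharias and Walteros [19] compare several formulations on sparse graphs for the version with no limit on the number of clusters. They exclude from their experiments the usual model for a limited number of clusters, because its relaxation has value zero on their instances. We ask whether a better model can repair this defect. When the capacities are nearly tight, we show that no compact linear or semidefinite model can do so, even on graphs of maximum degree three.

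### 1.1 Related Work

Throughout the paper, all vertices have unit weight. The *vertex-to-cluster formulation* (VTC) of Johnson et al. [15] has the following linear relaxation:

$$
\begin{aligned}
\text{(VTC):}\quad \min\ & \sum_{e\in E}c_ey_e && &&\text{(1a)}\\
\text{s.t. } & \sum_{q=1}^t v_i^q=1, && i\in V; &&\text{(1b)}\\
& \sum_{i\in V}v_i^q\le r, && q=1,\dots,t; &&\text{(1c)}\\
& |v_i^q-v_j^q|\le y_{ij}\le 1, && \{i,j\}\in E,\ q=1,\dots,t; &&\text{(1d)}\\
& v_i^q\ge0, && i\in V,\ q=1,\dots,t. &&\text{(1e)}
\end{aligned}
$$

Here, $v_i^q$ assigns vertex $i$ to cluster $q$, and $y_e$ records whether edge $e$ is cut. Setting $v_i^q=1/t$ gives a solution of value zero. Many valid inequalities are known for this problem and for the equipartition polytope [8, 9].

Relaxations work well if the rounded partition may violate the balance condition by a constant factor. The loss in cost is then $O(\log n)$ for linear programs [17] and $O(\sqrt{\log n})$ for semidefinite programs [2]. Räcke [20] obtains an $O(\log n)$-approximation for exact bisection, using trees computed from the edge costs.

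Known lower bounds for related cut problems include a constant gap for the Lasserre hierarchy [14] and a gap close to $\sqrt{\log n}$ for the standard semidefinite relaxation of uniform sparsest cut [18]. Braun et al. [6] exclude constant gaps for compact linear formulations of balanced separator with general demands.

The closest earlier results concern the matrix with entries

$$|M\cap\delta(U)|-\varepsilon, \tag{2}$$

where $M$ is a perfect matching, $U$ is a vertex set of odd size, and $\delta(U)$ is its cut. Rothvoss [21] proved that its nonnegative rank is exponential for $\varepsilon=1$. Braun and Pokutta [5] extended this to every fixed $\varepsilon\in(0,1)$. After padding, their result excludes a constant gap for linear formulations of bisection of subexponential size.

Lee et al. [16] introduced the strategy of deriving semidefinite lower bounds from sum-of-squares lower bounds. We follow that strategy, starting from Grigoriev's bound for parity constraints [12]. The recent preprint [24] proves exponential bounds for linear and semidefinite formulations and their approximations. We have not compared our argument with its proofs, and we claim no priority for Theorem 1 with constant $\varepsilon$, or for the technique of Proposition 6.

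### 1.2 Our Contributions

Let $\sigma=tr-n\ge0$ be the spare capacity, and let $N=r/(\sigma+1)$. Our results concern formulations that may depend arbitrarily on $G$, $t$, and $r$, but not on the costs.

First, for $t\ge2$ and sufficiently large $N$, we construct a graph of maximum degree three with the following property. For every linear or semidefinite formulation of size $s$, some 0/1 cost vector has optimum at least one, while the relaxation has value at most $(s+1)^{3/2}2^{-\Omega(N)}$. For bisection, $N=n/2$. The proof bounds the semidefinite rank of (2) on graphs of bounded degree, even when $\varepsilon$ is exponentially small.

Second, for fixed $t$, we strengthen VTC to a linear formulation of size $2^{O(N)}n^{O(1)}$ and polynomial gap. The dependence on $N$ in the lower bound is therefore optimal, up to the constant in the exponent.

Parity is a known obstacle for sum-of-squares hierarchies [13]. A general formulation, however, can overcome a fixed parity obstacle by encoding a dynamic program, much as the formulation for trees in [19] does. In our construction, the cost vector selects one of exponentially many obstacles, and no small formulation handles them all.

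Section 2 gives the definitions and three standard tools. Section 3 studies matrix (2), and Section 4 applies the result to graph partitioning. Section 5 presents the strengthened formulation, and Section 6 concludes.

## 2 Notation and Background

A partition of $V$ is *feasible* if it has at most $t$ clusters, each with at most $r$ vertices. Let $Y\subseteq\{0,1\}^E$ be the set of incidence vectors of the multicuts of feasible partitions. We write $\mathrm{OPT}(\mathbf c)=\min\{\mathbf c^\top\mathbf y:\mathbf y\in Y\}$.

A *relaxation of size $s$* is a set

$$Q=\{\mathbf y:\ (\mathbf y,\mathbf x)\in\mathcal A\text{ and }L(\mathbf y,\mathbf x)\succeq0\text{ for some }\mathbf x\}$$

that contains $Y$. Here, $\mathcal A$ is an affine space and $L$ is an affine map into the symmetric matrices of order $s$. A linear program with $s$ inequalities corresponds to a diagonal $L$. We do not restrict the coefficients or the time needed to construct $Q$.

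Let $Q(\mathbf c)=\inf\{\mathbf c^\top\mathbf y:\mathbf y\in Q\}$. The *gap* of $Q$ is the least $\rho\ge1$ such that $\mathrm{OPT}(\mathbf c)\le\rho\,Q(\mathbf c)$ for all $\mathbf c\ge\mathbf0$. It is infinite if no such $\rho$ exists.

For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$ is the Frobenius norm. For symmetric $X$, we also use the Schatten norm $\|X\|_4=\|X^2\|^{1/2}$. A *semidefinite factorization of order $s$* of a finite matrix writes its entries as $\langle A_i,B_j\rangle$, where the $A_i$ and $B_j$ are positive semidefinite of order $s$.

The following three facts are known, and we include their short proofs. The first is one direction of the factorization theorem [10, 11, 23].

**Proposition 1.** *Let $Q$ be a relaxation of size $s$, and suppose that $Q(\mathbf c)\ge\varepsilon$ for every $\mathbf c$ in a finite set $\mathcal C$. Then the matrix $(\mathbf c^\top\mathbf y-\varepsilon)_{\mathbf c\in\mathcal C,\mathbf y\in Y}$ has a semidefinite factorization of order at most $s+1$.*

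*Proof.* Replace $\mathcal A$ by the affine hull of the feasible pairs $(\mathbf y,\mathbf x)$. The kernel of $L$ at a relative interior point is contained in its kernel at every feasible point. After restricting $L$ to the orthogonal complement of this kernel, the system is strictly feasible.

Semidefinite duality now gives $A_{\mathbf c}\succeq0$ and $\mu_{\mathbf c}\ge0$ such that

$$\mathbf c^\top\mathbf y-\varepsilon=\langle A_{\mathbf c},L(\mathbf y,\mathbf x)\rangle+\mu_{\mathbf c}\quad\text{on }\mathcal A.$$

Choose a feasible $\mathbf x$ for each $\mathbf y\in Y$. The required factors are $\operatorname{diag}(A_{\mathbf c},\mu_{\mathbf c})$ and $\operatorname{diag}(L(\mathbf y,\mathbf x),1)$. □

The second is a form of the rescaling result of Briët et al. [7].

**Proposition 2.** *Suppose that a nonzero matrix with entries at most $h$ has a semidefinite factorization of order $s$. Then it has one of order at most $s$ with $\operatorname{tr}A_i\le h$ and $\operatorname{tr}B_j\le s$ for all $i,j$.*

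*Proof.* Restrict all factors to the sum of the ranges of the $B_j$. Let $C$ maximize the determinant over the convex hull of the $B_j$, so that $C\succ0$. Replace $A_i$ by $C^{1/2}A_iC^{1/2}$ and $B_j$ by $C^{-1/2}B_jC^{-1/2}$.

The identity is now a convex combination of the $B_j$. Hence $\operatorname{tr}A_i$ is a convex combination of entries of the matrix. Moreover, the derivative of $\log\det$ at $I$ in the direction $B_j-I$ is nonpositive, which gives $\operatorname{tr}B_j\le s$. □

The third is a case of a classical inequality for matrix square roots (see [1]).

**Proposition 3.** *If $X,X'\succeq0$, then $\|X-X'\|_4^4\le\|X^2-X'^2\|^2$.*

*Proof.* Let $\xi$ be a unit eigenvector of $X-X'$ with eigenvalue $\theta$. Then

$$|\xi^\top(X^2-X'^2)\xi|=|\theta|\,\xi^\top(X+X')\xi\ge\theta^2.$$

Square this inequality and sum over an orthonormal eigenbasis. □

## 3 Odd Cuts and Perfect Matchings

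We encode an inconsistent system of parity equations in matrix (2). We then show that a small factorization would approximate the number of violated equations, minus $\varepsilon$, by a sum of squares of low degree. A suitable linear functional rules out such an approximation.

### 3.1 Definitions and Basic Properties

Fix the constants

$$\lambda=2^{360},\qquad k=18\lambda^4,\qquad\Delta=4(2k+3).$$

For every sufficiently large even $m$, there is a simple cubic graph $D$ on $\{1,\dots,m\}$ such that $|\delta(S)|\ge|S|/6$ whenever $|S|\le m/2$ [4]. Give its vertices the *charges* $\eta_1=1$ and $\eta_2=\dots=\eta_m=0$.

We construct a graph $\Gamma_m$ as follows. Replace each vertex $u$ of $D$ by a clique on $2k+3$ vertices, called *block $u$*. Join two blocks completely whenever the corresponding vertices are adjacent in $D$. Finally, with $n_0=m(2k+3)$, add $n_0/2+1$ isolated edges, called *spare edges*.

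The graph $\Gamma_m$ has $2h$ vertices, where $h=n_0+1$ is odd. Its degrees are at most $\Delta$, and $2h\le\Delta m$. We associate three objects with block $u$.

- A *wiring* $a_u$ selects three distinct vertices of the block, called *ports*, one for each edge of $D$ at $u$. It also divides the other $2k$ vertices into pairs.
- A *shore* $b_u$ is a subset of the block with $|b_u|\equiv\eta_u\pmod2$.
- A *state* $z_u$ consists of three bits $z_{u,e}$, one for each edge $e$ of $D$ at $u$, whose sum is $\eta_u$ modulo two. There are four states.

A list of wirings $a=(a_1,\dots,a_m)$ defines a perfect matching $M(a)$ of $\Gamma_m$. It consists of the pairs, the spare edges, and the edge between the two ports of each edge of $D$.

A list of shores $b=(b_1,\dots,b_m)$ has a union of odd size. Let $U(b)$ be the set of size $h$ obtained from this union by adding both endpoints of sufficiently many spare edges, in a fixed order.

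Given $a_u$ and $z_u$, we generate a random shore. The port of $e$ is included exactly when $z_{u,e}=1$. Each of the $k$ pairs is independently included or excluded with probability $1/2$. Different blocks are sampled independently. Every outcome satisfies

$$|M(a)\cap\delta(U(b))|=f(z),\tag{3}$$

where $f(z)$ is the number of edges $e=\{u,u'\}$ of $D$ with $z_{u,e}\ne z_{u',e}$.

Let $\nu_u$ be the distribution of $b_u$ when $a_u$ and $z_u$ are independent and uniform. Let $z_u^*=(\eta_u,\eta_u,\eta_u)$, which is a state. The next result says that, for a typical wiring, the mean of a function of the shore depends little on the state.

**Proposition 4.** *Let $g$ map the shores of block $u$ into a Euclidean space, and let $\bar g(a_u,z_u)=\mathbb E[g(b_u)\mid a_u,z_u]$. Then*

$$\mathbb E_{a_u,z_u}\|\bar g(a_u,z_u)-\bar g(a_u,z_u^*)\|^2\le\frac6k\,\mathbb E_{b_u\sim\nu_u}\|g(b_u)\|^2.$$

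*Proof.* We omit the index $u$. Let $\mu(z)$ be the mean of $\|g(b)\|^2$ when the wiring is uniform and the state is $z$.

Fix $z\ne z^*$. The two states agree at one port. At the other two ports, both bits are zero in one state and both are one in the other. Regard these two ports as an additional pair.

Condition on the first port and on the resulting set of $k+1$ pairs. The additional pair is then uniformly distributed among them. Let $\xi\in\{-1,1\}^{k+1}$ be uniform, and let $b(\xi)$ contain pair $j$ exactly when $\xi_j=1$. The first port is included exactly when $\eta=1$.

If the additional pair is pair $j$, then

$$\bar g(a,z)-\bar g(a,z^*)=\pm2\,\mathbb E_\xi[\xi_j\,g(b(\xi))].$$

By Bessel's inequality, the average over $j$ of the squared norm is at most $\frac4{k+1}\mathbb E_\xi\|g(b(\xi))\|^2$. Averaging this last expectation over the conditioning gives $(\mu(z)+\mu(z^*))/2$. The left-hand side of the claim is therefore at most

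$$\frac14\sum_{z\ne z^*}\frac2k\bigl(\mu(z)+\mu(z^*)\bigr)\le\frac3{2k}\sum_z\mu(z)=\frac6k\,\mathbb E_\nu\|g\|^2.\qquad\square$$

### 3.2 A Functional for the Parity System

Let $Z$ be the set of the $4^m$ lists of states, with the uniform distribution. An *index* is a list $\gamma=(\gamma_1,\dots,\gamma_m)$, where $\gamma_u$ is either $0$ or an edge of $D$ at $u$. Let $|\gamma|$ be its number of nonzero entries, and define

$$\chi_\gamma(z)=\prod_{u:\gamma_u\ne0}(-1)^{z_{u,\gamma_u}}.$$

The three bits of a uniform state are uniform and pairwise independent. Hence the $4^m$ functions $\chi_\gamma$ form an orthonormal basis of the functions on $Z$. A function has *degree at most $d$* if its expansion uses only indices with $|\gamma|\le d$.

The following construction is due to Grigoriev [12] (see also [22]). We verify it in our notation.

**Proposition 5.** *Let $d=m/60$. There is a linear functional $\varphi$ on the real functions on $Z$ such that:*

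1. *$\varphi(1)=1$ and $\varphi(f)=0$;*
2. *$\varphi(g^2)\ge0$ whenever $g$ has degree at most $d$;*
3. *$|\varphi(g)|\le4^m\,\mathbb E|g|$ for every $g$.*

*Proof.* Let $T(\gamma)$ be the set of edges of $D$ selected by exactly one of their endpoints. For a vertex set $S$, write $\operatorname{sgn}(S)=(-1)^{\sum_{u\in S}\eta_u}$. Define

$$\varphi(\chi_\gamma)=\begin{cases}\operatorname{sgn}(S),&\text{if }T(\gamma)=\delta(S)\text{ for some }S\text{ with }|S|<m/2,\\0,&\text{otherwise.}\end{cases}$$

Since $D$ is connected, there is at most one such $S$.

(1) Taking $S=\emptyset$ gives $\varphi(1)=1$. The contribution of an edge $e$ to $f$ is $(1-\chi_\gamma)/2$, where $\gamma$ selects $e$ at both endpoints and nothing else. Here $T(\gamma)=\emptyset$, so $\varphi$ vanishes on this contribution.

(2) Consider indices with $|\gamma|,|\gamma'|\le d$. Let $S_0$ be the set of vertices at which they select two distinct edges, so that $|S_0|\le d$. At such a vertex $u$, the product of the two signs equals $(-1)^{\eta_u}$ times the sign of the third edge. Thus, for some index $\gamma''$,

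$$\chi_\gamma\chi_{\gamma'}=\operatorname{sgn}(S_0)\chi_{\gamma''},\qquad T(\gamma'')=T(\gamma)\triangle T(\gamma')\triangle\delta(S_0).$$

Call $\gamma$ and $\gamma'$ equivalent if $T(\gamma)\triangle T(\gamma')$ is a cut. Cuts are closed under symmetric difference, so this is an equivalence relation. For inequivalent indices, $T(\gamma'')$ is not a cut and $\varphi(\chi_\gamma\chi_{\gamma'})=0$.

Fix a representative $\gamma^0$ of one class. For each member $\gamma$, choose $S_\gamma$ with $|S_\gamma|\le m/2$ and $\delta(S_\gamma)=T(\gamma)\triangle T(\gamma^0)$. This cut has at most $2d$ edges, so $|S_\gamma|\le12d$.

For two members of the class, $T(\gamma'')$ is the cut of $S_\gamma\triangle S_{\gamma'}\triangle S_0$. This set has at most $25d<m/2$ vertices. Consequently,

$$\varphi(\chi_\gamma\chi_{\gamma'})=\operatorname{sgn}(S_\gamma)\operatorname{sgn}(S_{\gamma'}).$$

The matrix $(\varphi(\chi_\gamma\chi_{\gamma'}))$ is therefore block diagonal with positive semidefinite blocks.

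(3) Each of the $4^m$ coefficients of $g$ has absolute value at most $\mathbb E|g|$, and $|\varphi(\chi_\gamma)|\le1$. □

### 3.3 Factors of Nearly Low Degree

We now choose wirings for which the conditional means of a matrix-valued function have a factor with very little weight at high degree. The factor is built one block at a time. Each step preserves the Gram matrix of the coefficients obtained so far, averaged over the current shore.

**Proposition 6.** *For each list of shores $b$, let $B(b)\succeq0$ have order $s$ and satisfy $\|B(b)\|\le\beta$. There are a list of wirings $a$ and a matrix-valued function $F(z)=\sum_\gamma\chi_\gamma(z)F_\gamma$ such that*

$$F(z)F(z)^\top=\mathbb E[B(b)\mid a,z]\quad\text{for all }z\in Z,$$

*and*

$$\sum_\gamma\lambda^{2|\gamma|}\|F_\gamma\|^2\le2^{5m/2}\sqrt s\,\beta.\tag{4}$$

*Proof.* For $u=0,\dots,m$, let $R_u(z)$ be the $s\times4^us$ matrix with blocks $\lambda^{-|\gamma|}\chi_\gamma(z)I_s$. Here, $\gamma$ ranges over the indices supported on $\{1,\dots,u\}$.

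We construct positive semidefinite matrices $K_u$ of order $4^us$. The matrix $K_u$ depends on $a_1,\dots,a_u$ and $b_{u+1},\dots,b_m$, but not on the states. It will satisfy

$$R_u(z)K_uR_u(z)^\top=\mathbb E_{b_1,\dots,b_u}\bigl[B(b)\mid a_1,z_1,\dots,a_u,z_u\bigr].\tag{5}$$

Set $K_0=B(b)$. To construct $K_u$, fix the earlier wirings and the later shores, and view $K_{u-1}$ as a function $g(b_u)$. With the notation of Proposition 4, expand its positive semidefinite square root as

$$H(z_u):=\bar g(a_u,z_u)^{1/2}=H_0+\sum_{e\ni u}(-1)^{z_{u,e}}H_e.$$

The four coefficient matrices are symmetric. Let $\Phi$ be obtained by stacking $H_0$ and the three matrices $\lambda H_e$ vertically, and set $K_u=\Phi\Phi^\top$.

We have $R_u(z)\Phi=R_{u-1}(z)H(z_u)$. Therefore,

$$R_u(z)K_uR_u(z)^\top=R_{u-1}(z)\,\bar g(a_u,z_u)\,R_{u-1}(z)^\top,$$

and (5) follows by induction.

It remains to control the norms. Since $\|\Phi\Phi^\top\|=\|\Phi^\top\Phi\|$,

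$$\|K_u\|^2=\Bigl\|H_0^2+\lambda^2\sum_{e\ni u}H_e^2\Bigr\|^2\le4\Bigl(\|H_0\|_4^4+\lambda^4\sum_{e\ni u}\|H_e\|_4^4\Bigr).\tag{6}$$

As $H_0=\mathbb E_{z_u}H(z_u)$, convexity gives

$$\|H_0\|_4^4\le\mathbb E_{z_u}\|\bar g(a_u,z_u)\|^2.$$

Also, $H_e=\mathbb E_{z_u}[(-1)^{z_{u,e}}(H(z_u)-H(z_u^*))]$. Convexity and Proposition 3 give

$$\|H_e\|_4^4\le\mathbb E_{z_u}\|\bar g(a_u,z_u)-\bar g(a_u,z_u^*)\|^2.$$

Average (6) over $a_u$. By Jensen's inequality and Proposition 4,

$$\mathbb E_{a_u}\|K_u\|^2\le4\Bigl(1+\frac{18\lambda^4}k\Bigr)\mathbb E_{b_u\sim\nu_u}\|K_{u-1}\|^2=8\,\mathbb E_{b_u\sim\nu_u}\|K_{u-1}\|^2.$$

Now average over uniform earlier wirings and over later shores drawn independently from their distributions $\nu_j$. Iterating gives $\mathbb E_a\|K_m\|^2\le8^m\beta^2$.

Fix $a$ with $\|K_m\|\le8^{m/2}\beta$, and let $F(z)=R_m(z)K_m^{1/2}$. Equation (5) gives the required factorization. The matrix $\lambda^{|\gamma|}F_\gamma$ is the block of rows of $K_m^{1/2}$ indexed by $\gamma$. Hence the left-hand side of (4) equals

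$$\operatorname{tr}K_m\le\sqrt{4^ms}\,\|K_m\|\le2^{5m/2}\sqrt s\,\beta.\qquad\square$$

### 3.4 The Rank Bound

**Theorem 1.** *Let $m$ be a sufficiently large even integer, and let $\varepsilon>0$. Consider the matrix with entries $|M\cap\delta(U)|-\varepsilon$, where $M$ ranges over the perfect matchings of $\Gamma_m$ and $U$ over its vertex sets of size $h$. If this matrix has a semidefinite factorization of order $s$, then*

$$\varepsilon\le s^{3/2}\,2^{-m}.$$

*The threshold on $m$ does not depend on $\varepsilon$ or $s$.*

*Proof.* By Proposition 2, we may assume that the factors satisfy $\operatorname{tr}A_M\le h$ and $\|B_U\|\le\operatorname{tr}B_U\le s$. Apply Proposition 6 to $B(b)=B_{U(b)}$, obtaining $a$ and $F$. Let $A=A_{M(a)}$ and $W=2^{5m/2}s^{3/2}$. Averaging (3) gives

$$f(z)-\varepsilon=\langle A,F(z)F(z)^\top\rangle=\|A^{1/2}F(z)\|^2.$$

Let $F'$ retain the terms of $F$ with $|\gamma|\le d=m/60$, and let $g(z)=\|A^{1/2}F'(z)\|^2$. This is a sum of squares of functions of degree at most $d$. By Proposition 5,

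$$\varphi(f-\varepsilon-g)\le-\varepsilon.\tag{7}$$

On the other hand, Parseval's identity and (4) give

$$\mathbb E\|F-F'\|^2\le\lambda^{-2d}W,\qquad\mathbb E\|F+F'\|^2\le4W.$$

The eigenvalues of $A$ are at most $h$. By the Cauchy–Schwarz inequality,

$$\mathbb E|f-\varepsilon-g|=\mathbb E\bigl|\langle A^{1/2}(F-F'),A^{1/2}(F+F')\rangle\bigr|\le2h\lambda^{-d}W.$$

Combine this bound with (7) and Proposition 5(3). Since $\lambda^{-d}=2^{-6m}$ and $2h\le\Delta m$,

$$\varepsilon\le4^m\cdot2h\cdot2^{-6m}\cdot2^{5m/2}s^{3/2}\le\Delta m\,2^{-3m/2}s^{3/2}.$$

The result follows once $\Delta m\le2^{m/2}$. □

## 4 Lower Bounds for Extended Formulations

We now turn the odd cuts of $\Gamma_m$ into feasible partitions and its perfect matchings into cost vectors.

**Theorem 2.** *There are absolute constants $\kappa>0$ and $N_0$ with the following property. Let $t\ge2$, $n$, and $r$ be positive integers with $\sigma=tr-n\ge0$ and $N=r/(\sigma+1)\ge N_0$. Then there is a graph with $n$ vertices and maximum degree at most three such that, for every relaxation $Q$ of size $s$, some $\mathbf c\in\{0,1\}^E$ satisfies*

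$$\mathrm{OPT}(\mathbf c)\ge1\qquad\text{and}\qquad Q(\mathbf c)\le(s+1)^{3/2}\,2^{-\kappa N}.$$

*Proof.* Let $m$ be the largest even integer with $\Delta^2m+1\le N$. For sufficiently large $N_0$, Theorem 1 applies and $m\ge\kappa N$, where $\kappa=1/(2\Delta^2)$. Put $\ell=\Delta(\sigma+1)$. Then

$$2h\ell+\sigma<(\Delta^2m+1)(\sigma+1)\le r.\tag{8}$$

Replace each vertex of $\Gamma_m$ by a *short path* on $\ell$ vertices. Replace each edge of $\Gamma_m$ by an edge between the corresponding paths, using each path vertex at most once. This is possible because $\ell\ge\Delta$.

Add $t$ disjoint *long paths* $P_1,\dots,P_t$, whose numbers of vertices are

$$|P_1|=r-h\ell,\qquad|P_2|=r-\sigma-h\ell,\qquad|P_q|=r\quad(q\ge3).$$

The resulting graph has $tr-\sigma=n$ vertices and maximum degree at most three. For a perfect matching $M$ of $\Gamma_m$, let $\mathbf c^M$ be one on all path edges and on the edges representing $M$. Let it be zero elsewhere.

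We first show that $\mathrm{OPT}(\mathbf c^M)\ge1$. Suppose that a feasible partition has cost zero, so that it splits no path. By (8), no two long paths fit in one cluster. Each cluster therefore contains exactly one long path, and those containing $P_3,\dots,P_t$ are full.

Let $j$ be the number of short paths in the cluster of $P_1$. The first two capacity constraints give

$$j\le h,\qquad(2h-j)\ell\le h\ell+\sigma.$$

Since $\ell>\sigma$, we obtain $j=h$, which is odd. However, no edge of $M$ is cut, so $j$ is even. This is a contradiction.

Next, let $U$ be any set of $h$ vertices of $\Gamma_m$. Place its short paths with $P_1$, place the other short paths with $P_2$, and keep each remaining long path as a cluster. This partition is feasible, and its incidence vector $\mathbf y^U$ satisfies

$$(\mathbf c^M)^\top\mathbf y^U=|M\cap\delta(U)|.$$

Let $\varepsilon=\min_MQ(\mathbf c^M)$. If $\varepsilon\le0$, we are done. Otherwise, Proposition 1 gives a factorization of order at most $s+1$ of the matrix in Theorem 1. Hence $\varepsilon\le(s+1)^{3/2}2^{-m}$. □

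**Corollary 1.** *For every sufficiently large even $n$, there is a graph with $n$ vertices and maximum degree at most three on which every relaxation of minimum bisection, of size $s\ge1$ and gap $\rho$, satisfies $s\rho\ge2^{\Omega(n)}$.*

*Proof.* Apply Theorem 2 with $t=2$ and $r=N=n/2$. It gives $(s+1)^{3/2}\rho\ge2^{\kappa n/2}$, and $\rho\ge1$. □

The exponent is optimal up to a constant factor, since listing all bisections gives an exact formulation of size at most $2^n$.

Zero costs are not essential. Suppose that $Q$ includes the bounds $\mathbf y\le\mathbf1$, and let $C$ be a positive integer. The positive integer costs $C\mathbf c+\mathbf1$ have optimum at least $C$, while their relaxation value is at most $C\,Q(\mathbf c)+|E|$. Taking $C=2^n$ gives the bound of Corollary 1 for positive integer costs.

## 5 A Disjunctive Formulation

We now show that an exponential dependence on $N$ suffices for a polynomial gap. The spare capacity can absorb small components, so only large components can prevent a packing into $t$ clusters. A small sample of vertices can meet all of these components.

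**Theorem 3.** *Let $G$ have $n$ vertices and at least one edge. Let $t\ge2$, $\sigma=tr-n\ge0$, $N=r/(\sigma+1)$, and $p=\lceil t^2N\rceil$. There is a linear relaxation of size*

$$O\bigl((3t)^p\,t\,(n+|E|)^2\bigr)$$

*whose gap is at most $(r+1)|E|$.*

*Proof.* For $J\subseteq E$, call a component of $(V,J)$ *large* if it has at least $(\sigma+1)/t$ vertices. Since $n\le tr$, each large component has at least $n/p$ vertices.

**Claim 1.** *There is a family $\mathcal S$ of at most $3^p(|E|+1)$ vertex sets, each of size at most $p$, such that for every $J\subseteq E$ some $S\in\mathcal S$ meets all large components of $(V,J)$.*

*Proof.* Fix $J$, and represent a uniform vertex by a uniform point of $[0,1]$. Divide $[0,1]$ into $p$ sets of measure $1/p$ so that each large component contains one of these sets. A sample of $p$ independent points meets all of them with probability $p!/p^p\ge3^{-p}$.

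Thus $3^p(|E|+1)$ independent samples all fail with probability at most $\exp(-|E|-1)$. A union bound over the $2^{|E|}$ choices of $J$ proves the claim. ■

For $S\in\mathcal S$ and $\alpha:S\to\{1,\dots,t\}$, let $\mathcal P_{S,\alpha}$ be the polytope (1b)–(1e) with the additional equations $v_i^{\alpha(i)}=1$ for $i\in S$. Define

$$Q=\bigcap_{S\in\mathcal S}\operatorname{proj}_{\mathbf y}\Bigl(\operatorname{conv}\bigcup_\alpha\mathcal P_{S,\alpha}\Bigr).$$

This set contains $Y$. Each union involves at most $t^p$ polytopes, each with $O(t(n+|E|))$ inequalities. Balas's formulation for the convex hull of a union [3] gives the stated size.

Call $J\subseteq E$ *blocking* if every feasible partition cuts an edge of $J$. Write $y(J)=\sum_{e\in J}y_e$.

**Claim 2.** *If $J$ is blocking and $\mathbf y\in Q$, then $y(J)\ge1/(r+1)$.*

*Proof.* We first show that the large components of $(V,J)$ cannot be packed into $t$ clusters of capacity $r$. Otherwise, add the small components one at a time. While a component remains, the total unused capacity is at least $\sigma+1$. Some cluster then has unused capacity at least $(\sigma+1)/t$, so the component fits. The resulting partition cuts no edge of $J$, a contradiction.

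Choose $S\in\mathcal S$ that meets every large component, and fix a representative in $S$ for each. It suffices to prove the inequality on every $\mathcal P_{S,\alpha}$.

By the preceding argument, there is a cluster $q$ such that the large components whose representatives are assigned to $q$ contain at least $r+1$ vertices in total. For each such vertex $i$, sum (1d) along a simple path in $J$ from its representative. This gives $v_i^q\ge1-y(J)$. Constraint (1c) then implies $(r+1)(1-y(J))\le r$. ■

Finally, let $\mathbf c\ge\mathbf0$. If $\mathrm{OPT}(\mathbf c)=0$, the gap inequality is immediate. Otherwise, let $\theta>0$ be the largest edge cost for which $J=\{e:c_e\ge\theta\}$ is blocking. Some feasible partition cuts no edge of cost greater than $\theta$, so $\mathrm{OPT}(\mathbf c)\le\theta|E|$. Claim 2 gives $Q(\mathbf c)\ge\theta/(r+1)$. □

**Corollary 2.** *Fix $t\ge2$, and let the integer $r=r(n)$ satisfy $n/t\le r\le n$. The following statements are equivalent:*

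1. *All graphs with $n$ vertices have linear relaxations of size and gap $n^{O(1)}$.*
2. *All graphs with $n$ vertices and maximum degree at most three have semidefinite relaxations of size and gap $n^{O(1)}$.*
3. *The spare capacity satisfies $tr-n=\Omega(n/\log n)$.*

*Proof.* Since $N=(n+\sigma)/(t(\sigma+1))$, statement (3) is equivalent to $N=O(\log n)$. Theorem 3 shows that (3) implies (1), which implies (2). Theorem 2 shows that (2) implies $N=O(\log n)$. □

## 6 Conclusions

The zero bound of the vertex-to-cluster formulation reflects a limitation of all small formulations that do not depend on the costs. For bisection on suitable graphs of maximum degree three, every linear or semidefinite relaxation of size $2^{o(n)}$ has value at most $2^{-\Omega(n)}$ for some 0/1 costs with optimum at least one. For a fixed number of clusters, spare capacity of order $n/\log n$ is necessary and sufficient for polynomial size together with a polynomial gap.

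These results are asymptotic. Our constants are far too large to predict behavior on instances of practical size. The lower bound also does not apply to formulations built from the costs, or to the separation of exponentially many inequalities. Indeed, a parity argument certifies the positive optimum of each of our instances.

Two questions remain open here. We do not know whether every compact relaxation of bisection must give value exactly zero on some instance with positive optimum. We also do not know whether planar graphs admit compact relaxations of bisection with a polynomial gap.
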